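# Almost sure convergence of a randomized predictor-corrector smoothing Newton method for a class of Lipschitz generalized complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Su and Lu proved global convergence of a predictor-corrector smoothing Newton method for the generalized nonlinear complementarity problem. They assume that the two mappings $f,g$ are continuously differentiable, Lipschitz continuous, and satisfy a uniform $P$-condition. We show that a randomized method of the same type converges almost surely when differentiability is deleted from these hypotheses. No semismoothness and no nonsingularity of Clarke Jacobians is put in its place. More generally, $f$ and $g$ need only be locally Lipschitz, provided that one of $f$, $g$, $f+g$ has a Jacobian determinant of one strict sign almost everywhere and a growth condition holds at infinity. If $f+g$ has this sign property and is coercive, the growth condition can be replaced by the $P_0$-property with a nonempty bounded solution set, or by the $P_*$-property at one solution. The corrector takes Newton steps computed at randomly perturbed points, with lengths proportional to the Jacobian determinant. Its analysis rests on the Piola identity. Convergence is superlinear at a regular solution where the data are semismooth.

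**Keywords:** generalized complementarity problem, Lipschitz mapping, smoothing Newton method, Piola identity, global convergence

## 1 Introduction

Given $f,g:R^n\to R^n$, the generalized nonlinear complementarity problem (GNCP) asks for $x\in R^n$ with

$$f(x)\ge 0,\qquad g(x)\ge 0,\qquad f(x)^{\mathrm T}g(x)=0. \tag{1}$$

The choice $g(x)=x$ gives the nonlinear complementarity problem (NCP). Merit function, trust region and smoothing methods for (1) are studied in [2–4]. Su and Lu [1] adapted the predictor-corrector smoothing Newton method of Huang, Han and Chen [5] to this problem. Their main result [1, Theorem 4.5] states that the iterates are bounded and accumulate only at solutions. It assumes that $f,g$ are continuously differentiable and Lipschitz continuous, and that for some $\rho>0$

$$\max_i\,[f_i(x)-f_i(y)][g_i(x)-g_i(y)]\ge\rho\|x-y\|^2\qquad\text{for all }x,y. \tag{2}$$

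For the NCP, regularization is known to relax (2). Regularized Newton methods converge for continuously differentiable $P_0$-functions with a nonempty bounded solution set [6]; the underlying theory is in [7, 8]. A regularized smoothing trajectory stays bounded for every solvable $P_*$ problem [9].

Differentiability is harder to remove. Fischer [10] treats locally Lipschitz problems that are monotone, and Tawhid [11] treats nonsmooth GNCPs under conditions on generalized differentials. However, the $P$-property of a nonsmooth function does not pass to its Clarke Jacobian (see [12]). Even under (2), a merit function can have Clarke stationary points that are not solutions (Example 4.8). Nonsmooth Newton methods, including the recent path-following and semilocal analyses [15, 16], rely on semismoothness or another first-order approximation property [13, 14]. A Lipschitz mapping need not have such a property. Probability-one homotopies [17] rely on Sard's theorem, and their nonsmooth version [18] needs a smooth approximation of the data. Typical level sets of a Lipschitz mapping from $R^{n+1}$ to $R^n$ need not even be curves [19]. Simplicial methods [20] do handle continuous data, by pivoting through a triangulation.

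In this paper we prove almost sure global convergence of a Newton method that uses only values and Jacobians of locally Lipschitz $f,g$ at single points. The main result is Theorem 4.4. It needs a sign condition on one Jacobian determinant (Assumption 4.1) and one of three conditions that give an a priori bound (Assumption 4.2). It covers the following problems.

- Every problem satisfying the hypotheses of [1] with differentiability deleted. If a solution exists, local Lipschitz continuity is enough.
- Every locally Lipschitz $P_0$-NCP with a nonempty bounded solution set, and every solvable locally Lipschitz $P_*$-NCP.
- Every locally Lipschitz NCP satisfying the growth condition of Assumption 4.2(a), with no $P_0$ or nonsingularity hypothesis.

To our knowledge, no earlier Newton-type method has been proved to converge on the first of these classes. In exchange, the algorithm is randomized and differs from that of [1], and we give no worst-case bound on the work of its corrector.

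The main idea concerns the step length. The smoothing Newton direction, multiplied by the Jacobian determinant and a power of the smoothing parameter, is a divergence-free field even for Lipschitz data. When this field is evaluated at randomly perturbed points, the iterates keep a bounded probability density. They therefore spend little time in the small set where the Jacobian is misleading, and they cannot be trapped.

Several ingredients are classical. Determinant-weighted Newton flows for smooth mappings go back to Branin [21] and Smale [22]. Sampling derivatives at nearby points is standard in nonsmooth optimization [23, 24]. Density bounds for rough divergence-free fields are central to the theory of DiPerna and Lions [25], and our exit argument is a variant of Poincaré–Kac recurrence [26]. The a priori bounds adapt arguments from [7–9], and the local analysis follows [13]. Our contribution is the corrector and its analysis in Section 3.

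Section 2 introduces the smoothing system and its Newton field. Section 3 states the algorithm and proves that the corrector terminates. Section 4 contains the convergence theorems, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_{L^q}$ for Lebesgue norms, and $|A|$ for the Lebesgue measure of a set $A$. A mapping is *coercive* if its norm tends to infinity with $\|x\|$. The solution set of (1) is $S$. For $W=(f,g)$, the set $\partial_BW(x)$ consists of all limits of Jacobians $(f'(x^j),g'(x^j))$ with $x^j\to x$. Points of $R^{n+1}$ are written $z=(u,x)$, and $u(z)$, $x(z)$ denote their two parts. Throughout, $f$ and $g$ are locally Lipschitz, hence differentiable almost everywhere (a.e.).

## 2 Preliminaries

For given $x,y$ put $\Delta f_i=f_i(x)-f_i(y)$ and $\Delta g_i=g_i(x)-g_i(y)$.

### 2.1 DEFINITION

We call $(f,g)$ a *$P_0$ pair* if for all $x\ne y$ there is an index $i$ with $\Delta f_i+\Delta g_i\neq0$ and $\Delta f_i\Delta g_i\ge0$. We call it a *$P_*$ pair at $y$* if there is $\Gamma\ge0$ such that, for all $x$,

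$$\min_i\Delta f_i\Delta g_i\ge-\Gamma\max\{0,\max_i\Delta f_i\Delta g_i\}. \tag{3}$$

Let $g(x)=x$. Recall that $f$ is a $P_0$-function if for all $x\neq y$ some $i$ has $x_i\ne y_i$ and $(x_i-y_i)\Delta f_i\ge0$. Such an $f$ gives a $P_0$ pair. The function $f$ is a $P_*$-function if (3) holds for all $x,y$ with one $\Gamma$. Monotone functions are $P_*$-functions, and $P_*$-functions are $P_0$-functions.

### 2.2 DEFINITION

A locally Lipschitz mapping $m:R^n\to R^n$ is *oriented*, with sign $\varsigma\in\{-1,1\}$, if $\varsigma\det m'(x)>0$ for a.e. $x$.

This condition does not exclude singular matrices from the Clarke Jacobian of $m$.

### 2.3 LEMMA

*Suppose that (2) holds, or that $g(x)=x$ and $f$ is a $P_0$-function. Then $(f,g)$ is a $P_0$ pair, and $m=f+g$ is coercive and oriented.*

**Proof.** In both cases $(f,g)$ is a $P_0$ pair by definition, so $m$ is injective. Under (2), the inequality $(a+b)^2\ge4ab$ gives $\|m(x)-m(y)\|\ge2\sqrt\rho\,\|x-y\|$. Hence $m$ is coercive and $m'$ is nonsingular wherever it exists.

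Consider the second case. Suppose that $m'(x)v=0$ with $v\ne0$. For small $\varepsilon>0$ and every $i$ with $v_i\ne0$,
$$\varepsilon v_i[f_i(x+\varepsilon v)-f_i(x)]=-\varepsilon^2v_i^2+o(\varepsilon^2)<0,$$
which contradicts the $P_0$-property. So $m'$ is nonsingular wherever it exists.

Next let $\|x^k\|\to\infty$. Pass to a subsequence on which each coordinate is bounded or tends to $\pm\infty$. Obtain a bounded sequence $y^k$ by replacing the unbounded coordinates with zero. On a further subsequence, one of these coordinates satisfies $x_i^k[f_i(x^k)-f_i(y^k)]\ge0$. Then $|m_i(x^k)|\ge|x^k_i|-|f_i(y^k)|\to\infty$, so $m$ is coercive.

In both cases it remains to show that the sign of $\det m'$ is constant. Let $U$ be an open ball. The connected set $m(U)$ misses $m(\partial U)$, so the Brouwer degree $\deg(m,U,m(x))$ does not depend on $x\in U$. By injectivity and excision, it equals $\operatorname{sign}\det m'(x)$ whenever $m'(x)$ exists and is nonsingular. As $U$ is arbitrary, $m$ is oriented. ∎

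Fix $p>1$ and let $c_p=2-2^{1/p}>0$. We use the smoothing function of [1],

$$\phi_p(u,a,b)=a+b-(|a|^p+|b|^p+u)^{1/p},\qquad u\ge0.$$

### 2.4 LEMMA

*(a) For $u>0$, $\phi_p$ is continuously differentiable, and its partial derivatives in $a$ and $b$ are positive. Moreover $|\phi_p(u,a,b)-\phi_p(0,a,b)|\le u^{1/p}$.*

*(b) The function $\phi_p(0,\cdot,\cdot)$ is Lipschitz and nondecreasing in each variable, and $\phi_p(0,a+c,b+c)\ge\phi_p(0,a,b)+c_pc$ for $c\ge0$.*

*(c) $|\phi_p(0,a,b)|\ge c_p|\min\{a,b\}|$, and $\phi_p(0,a,b)=0$ if $\min\{a,b\}=0$.*

**Proof.** We have $\phi_p(u,a,b)=a+b-\|(a,b,u^{1/p})\|_p$, where $\|\cdot\|_p$ is the $p$-norm on $R^3$. Differentiation and the triangle inequality give (a) and (b). The last assertion of (c) is immediate. For the first, apply (b) to the points $(a,b)$ and $(a-c,b-c)$, where $c=\min\{a,b\}$. ∎

From now on, $m$ is one of the mappings $f$, $g$, $f+g$, and is oriented with sign $\varsigma$. For $z=(u,x)$ with $u\ge0$ define

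$$\tau=\min\{1,u^{1/p}\},\qquad s=(1-\tau)f(x)+\tau m(x),\qquad t=(1-\tau)g(x)+\tau m(x),$$

$$\Phi(z)=\big(\phi_p(u,s_i,t_i)\big)_{i=1}^n,\qquad H(z)=\begin{pmatrix}u\\ \Phi(z)\end{pmatrix},\qquad R(x)=\Phi(0,x). \tag{4}$$

By Lemma 2.4, $R(x)=0$ exactly when $x\in S$. If $m=f+g$, then $s=f+\tau g$ and $t=g+\tau f$.

On $\{u>0\}$ the mappings $H$ and

$$\Psi(z)=\Phi(z)/u$$

are locally Lipschitz. If $u>0$, $u\ne1$, and $f,g$ are differentiable at $x$, put

$$b(z)=-\varsigma\,u^{-(n+1)}\operatorname{adj}(H'(z))\,H(z), \tag{5}$$

where adj denotes the adjugate matrix. Put $b(z)=0$ at all other points of $R^{n+1}$. The field $b$ is Borel measurable and bounded on compact subsets of $\{u>0\}$. When the matrix $H'(z)$ in (5) is nonsingular, $b(z)$ is a multiple of the smoothing Newton direction:

$$H'(z)\Delta z=-H(z),\qquad b(z)=\varsigma\,u^{-(n+1)}\det H'(z)\,\Delta z. \tag{6}$$

We write $b_u$ for the first component of $b$.

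### 2.5 LEMMA

*Almost everywhere on $\{u>0\}$,*

$$\Psi'(z)b(z)=0,\qquad b_u(z)=-\varsigma\,u^{-n}\det H'(z). \tag{7}$$

*For every continuously differentiable $\chi$ with compact support in $\{u>0\}$,*

$$\int\nabla\chi(z)^{\mathrm T}b(z)\,dz=0. \tag{8}$$

**Proof.** Define $\hat b$ by
$$v^{\mathrm T}\hat b=-\varsigma\det\begin{pmatrix}v^{\mathrm T}\\ \Psi'\end{pmatrix}\qquad(v\in R^{n+1}).$$
A determinant with a repeated row vanishes, and $\det\Psi_x'=u^{-n}\det H'$. So $\hat b$ satisfies (7).

If $H'$ is nonsingular, the kernel of $\Psi'$ is one-dimensional. The direction in (6) has $\Delta u=-u$ and $\Phi'\Delta z=-\Phi$, so
$$\Psi'\Delta z=\Phi'\Delta z/u-\Phi\,\Delta u/u^2=0.$$
Thus $b$ and $\hat b$ lie in this kernel and have the same nonzero first component. Hence $b=\hat b$. For fixed values of $u$ and $\Phi$, both vectors are polynomials in the entries of $\Phi'$, so the equality also holds when $H'$ is singular.

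Up to sign, $\hat b$ is the first row of the cofactor matrix of the Jacobian of $z\mapsto(u,\Psi(z))$. The Piola identity states that the rows of the cofactor matrix of a smooth mapping are divergence free [27, Section 8.1.4]. So (8) holds for the field $\hat b$ built from any smooth mollification of $\Psi$. The Jacobians of the mollifications converge to $\Psi'$ boundedly and a.e. on the support of $\chi$. Dominated convergence gives (8). ∎

### 2.6 LEMMA

*We have $\varsigma\det H'>0$ a.e. on $\{u>1\}$. If $(f,g)$ is a $P_0$ pair and $m=f+g$, the same holds a.e. on $\{u>0\}$.*

**Proof.** Note that $\det H'=\det\Phi'_x$. For $u>1$ we have $s=t=m(x)$, so $\Phi_x'$ is a positive diagonal matrix times $m'(x)$. This proves the first claim.

For the second, fix $x$ at which $f,g$ are differentiable and $\varsigma\det m'(x)>0$. By Lemma 2.4(a), $\Phi'_x=Df'(x)+Eg'(x)$ with positive diagonal $D,E$. The set of all such pairs $(D,E)$ is connected and contains $(I,I)$. It therefore suffices to show that every matrix of this form is nonsingular.

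Suppose that $(Df'(x)+Eg'(x))v=0$ with $v\ne0$. Since $m$ is injective, it is a homeomorphism onto an open set, and its inverse is differentiable at $m(x)$. For small $\varepsilon>0$ let
$$y=m^{-1}\big(m(x)+\varepsilon m'(x)v\big)=x+\varepsilon v+o(\varepsilon).$$
If $(m'(x)v)_i=0$, then $\Delta f_i+\Delta g_i=0$. Otherwise $(f'(x)v)_i$ and $(g'(x)v)_i$ are nonzero with opposite signs, so $\Delta f_i\Delta g_i<0$ for small $\varepsilon$. This contradicts Definition 2.1. ∎

## 3 Algorithm

As in [1], we work with a neighbourhood in which the smoothing parameter controls the residual:

$$\Omega=\{z:0<u<3,\ \|H(z)\|<\beta u\}=\{z:0<u<3,\ \|\Psi(z)\|<\beta_0\},$$

where $\beta>1$ and $\beta_0=\sqrt{\beta^2-1}$. A point $\bar z=(\bar u,\bar x)\in\Omega$ is an *anchor* if $\varsigma\det H'>0$ a.e. on the slab $\{|u-\bar u|<\bar u/2\}$.

Let $\kappa$ be the probability density on $R^{n+1}$ proportional to $\max\{0,1-\|\xi\|^2\}^3$. It is twice continuously differentiable and supported in the unit ball. Put $\kappa_\delta(\xi)=\delta^{-(n+1)}\kappa(\xi/\delta)$.

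**Algorithm 3.1**

**Step 0. Initialization.** Choose $p>1$, $\sigma\in(0,1)$ and any $x^0\in R^n$. Put $z^0=(2,x^0)$, choose $\beta>\|H(z^0)\|/2$, and set $k=0$.

**Step 1. Termination Criterion.** Stop if $R(x^k)=0$.

**Step 2. Predictor Step.** Choose $(F,G)\in\partial_BW(x^k)$. Define diagonal matrices $D,E$ by letting $(D_{ii},E_{ii})$ be the gradient of $\phi_p(0,\cdot,\cdot)$ at $(f_i(x^k),g_i(x^k))$, or $(1,1)$ if that point is the origin. If $V=DF+EG$ is nonsingular, solve $Vd=-R(x^k)$ and test whether

$$\|d\|\le\|R(x^k)\|^{1/2},\qquad\|R(x^k+d)\|\le\sigma\|R(x^k)\|. \tag{9}$$

If (9) holds, set $x^{k+1}=x^k+d$ and go to Step 4. In all other cases go to Step 3.

**Step 3. Corrector Step.** Choose an anchor $\bar z$ and any $r\in(0,\bar u/8]$. Let $A=\{z\in\Omega:\|z-\bar z\|<r\}$. Run the following trial for $l=1,2,\dots$ until one succeeds.

*Trial $l$.* Set $\delta=2^{-l}$ and $h=\delta^3$, and draw $y^0$ uniformly from $A$. For $j=0,\dots,16^l-1$:

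1. If $y^j\notin\Omega$, the trial fails.
2. If $\|R(x(y^j))\|\le\sigma\|R(x^k)\|$, the trial succeeds. Set $x^{k+1}=x(y^j)$ and go to Step 4.
3. Otherwise draw $\xi^j$ with density $\kappa$, and set
$$w^j=y^j+\delta\xi^j,\qquad y^{j+1}=y^j+h\,b(w^j). \tag{10}$$

The trial also fails if the loop ends without success.

**Step 4. Update.** Increase $k$ by one and return to Step 1.

All draws use fresh independent randomness, and the free choices may depend measurably on the past. The set $A$ is open and nonempty, so it can be sampled by rejection.

By Lemma 2.6, $z^0$ is always an anchor. For a $P_0$ pair with $m=f+g$, every point of $\Omega$ is an anchor, so the corrector can resume from its previous output. Note that $r$ may be arbitrarily small, and that the perturbation $\delta\xi^j$ is not added to the iterate. After $y^0$ is drawn, the trial moves only by the Newton steps (10).

We now show that Step 3 terminates. **For the rest of this section, assume that $\Omega$ is bounded.** Fix one call of Step 3 and condition on the past. Define

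$$K=\{z\in\Omega:\|R(x)\|>\sigma\|R(x^k)\|\}.$$

If $K$ is empty, the first trial succeeds at once, so suppose it is not. By Lemma 2.4 and the boundedness of $\Omega$, there is a constant $C$ with $\|R(x)\|\le\beta u+Cu^{1/p}$ on $\Omega$. Hence $u$ is bounded away from zero on $K$. Choose $d_0>0$ such that the compact sets

$$K_0=\{z:\operatorname{dist}(z,K)\le d_0\},\qquad K_1=\{z:\operatorname{dist}(z,K)\le2d_0\}$$

lie in $\{u>0\}$. Let $B$ bound $\|b\|$ on $K_1$. We consider only $l$ so large that

$$hB\le\delta\le\bar u/8,\qquad\sqrt\delta<d_0. \tag{11}$$

In this section, constants denoted by $C$ do not depend on $l$ or $j$.

Let $\nu$ be the first index with $y^\nu\notin K$. For this definition we continue (10) beyond the step limit if necessary, and allow $\nu=\infty$. Trial $l$ succeeds exactly when $\nu<16^l$ and $y^\nu\in\Omega$. For $j<\nu$, both $w^j$ and $y^{j+1}$ lie within $\delta$ of $y^j$, hence in $K_0$.

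For a nonnegative function $\mu$ vanishing outside $K$, define

$$(\mathcal T\mu)(y)=1_K(y)\int_{K_1}\mu\big(y-hb(w)\big)\,\kappa_\delta\big(w-y+hb(w)\big)\,dw.$$

Put $\mu_0=1_{A\cap K}/|A|$ and $\mu_j=\mathcal T^j\mu_0$.

### 3.1 LEMMA

*The law of $y^j$ restricted to the event $\{\nu>j\}$ has density $\mu_j$. There is a constant $C$ such that, with $\gamma=C\delta^4$,*

$$\|\mathcal T\mu\|_{L^\infty}\le(1+\gamma)\|\mu\|_{L^\infty},\qquad\|\mathcal T\mu\|_{L^2}^2\le(1+\gamma)\|\mu\|_{L^2}^2. \tag{12}$$

*The law of $w^j$ restricted to $\{\nu>j\}$ has a density bounded by $(1+\gamma)^j/|A|$.*

**Proof.** Let $\chi\ge0$ be measurable and vanish outside $K$. Substituting $y=y'+hb(w)$ for each fixed $w$ gives
$$\iint\chi\big(y'+hb(w)\big)\,\mu(y')\,\kappa_\delta(w-y')\,dy'\,dw=\int\chi(y)\,(\mathcal T\mu)(y)\,dy.$$
The substitution is a translation, so it needs no regularity of $b$. The first claim follows by induction. Taking $\chi=1_K$ also gives $\int\mathcal T\mu\le\int\mu$.

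For $y\in K$ let $J(y)=\int_{K_1}\kappa_\delta(w-y+hb(w))\,dw$. Since $hB\le\delta$, Taylor's formula gives, for $w\in K_1$,
$$\kappa_\delta(w-y+hb(w))\le\kappa_\delta(w-y)+h\nabla\kappa_\delta(w-y)^{\mathrm T}b(w)+Ch^2\delta^{-(n+3)}1_{\{\|w-y\|\le2\delta\}}.$$
The function $\kappa_\delta(\cdot-y)$ is supported in $K_0$. So the first term integrates to $1$, and the second integrates to $0$ by (8). The third integrates to at most $Ch^2/\delta^2=C\delta^4$. Hence $J\le1+\gamma$ on $K$, which proves the $L^\infty$ bound.

By the Cauchy–Schwarz inequality, $(\mathcal T\mu)^2\le J\,\mathcal T(\mu^2)$ on $K$. Integration gives the $L^2$ bound. Finally, the restricted law of $w^j$ has density $\mu_j*\kappa_\delta\le\|\mu_j\|_{L^\infty}$. ∎

For $T>0$ put $M=\lceil T/h\rceil$. For fixed $T$, as $l\to\infty$,

$$hM\to T,\qquad(1+\gamma)^M\to1,\qquad\text{and eventually }M\le16^l. \tag{13}$$

### 3.2 LEMMA

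*For each fixed $T>0$,*
$$\lim_{l\to\infty}\ \mathbb E\max_{0\le j\le\min\{\nu,M\}}\|\Psi(y^j)-\Psi(y^0)\|=0.$$

**Proof.** Put $\varepsilon=\sqrt\delta$ and $\Psi_\varepsilon=\Psi*\kappa_\varepsilon$. By (11), $\Psi_\varepsilon$ is defined near $K_0$. Since $\Psi$ is Lipschitz on $K_1$, we have $\|\Psi_\varepsilon-\Psi\|\le C\varepsilon$ and $\|\Psi_\varepsilon''\|\le C/\varepsilon$ on $K_0$. Moreover $\Psi_\varepsilon'=\Psi'*\kappa_\varepsilon$, so
$$e(\varepsilon):=\int_{K_0}\|\Psi'_\varepsilon(w)-\Psi'(w)\|\,dw\to0\qquad(\varepsilon\to0).$$

Let $j<\nu$. The point $w^j$ and the segment from $y^j$ to $y^{j+1}$ lie in the ball of radius $\delta$ about $y^j$. Therefore
$$\|\Psi_\varepsilon(y^{j+1})-\Psi_\varepsilon(y^j)-h\Psi_\varepsilon'(w^j)b(w^j)\|\le Ch\delta/\varepsilon=Ch\varepsilon.$$
Since $w^j$ has a density, (7) gives $\Psi'(w^j)b(w^j)=0$ almost surely. Summing over $j$, we find that the maximum in the statement is almost surely at most
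$$C\varepsilon+ChM\varepsilon+hB\sum_{j<M}1_{\{\nu>j\}}\|\Psi'_\varepsilon(w^j)-\Psi'(w^j)\|.$$
By Lemma 3.1, the last term has expectation at most $hMB(1+\gamma)^Me(\varepsilon)/|A|$. The claim follows from (13). ∎

### 3.3 LEMMA

*Almost surely, $u(y^j)\le u(y^0)$ for all $j\le\nu$. Moreover,*
$$\lim_{T\to\infty}\ \limsup_{l\to\infty}\ \Pr(\nu\ge M)=0.$$

**Proof.** We first bound the number of visits to $A$. Let $\pi_j$ be the projection of $u(y^j)$ onto the interval $[3\bar u/4,5\bar u/4]$, and let $j<\nu$.

If $|u(y^j)-\bar u|<3\bar u/8$, then $w^j$ lies in the slab of the anchor, so $b_u(w^j)<0$ almost surely by (7). Otherwise $\pi_{j+1}=\pi_j$, because the step has length at most $\bar u/8$. Thus $\pi_j$ is almost surely nonincreasing. Since $u(y^0)$ is interior to the interval, the first claim follows.

If $j<\nu$ and $y^j\in A$, then $u(y^j)$ and $u(y^{j+1})$ both lie in the interval, and $\pi_j-\pi_{j+1}=h|b_u(w^j)|$. The total decrease of $\pi_j$ is at most $\bar u/2$. For $c>0$ let
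$$Z_c=\{w\in K_0:|u(w)-\bar u|<\bar u/2,\ |b_u(w)|<c\}.$$
Since $\bar z$ is an anchor, $|Z_c|\to0$ as $c\to0$. Let $N_A$ be the number of indices $j<\min\{\nu,M\}$ with $y^j\in A$. At most $\bar u/(2ch)$ of them have $w^j\notin Z_c$. Lemma 3.1 therefore gives

$$\frac{\mathbb EN_A}{M}\le\frac{\bar u}{2cT}+(1+\gamma)^M\frac{|Z_c|}{|A|}. \tag{14}$$

We next show that a long stay in $K$ forces many visits to $A$. Put $Q_0=0$ and $Q_j=\mu_0+\dots+\mu_{j-1}$. Then $Q_{j+1}=\mu_0+\mathcal TQ_j$ and $\int\mu_0Q_M=\mathbb EN_A/|A|$. For $j<M$, (12) and $Q_{j+1}\le Q_M$ give
$$\|Q_{j+1}\|_{L^2}^2=\|\mathcal TQ_j\|_{L^2}^2+2\int\mu_0Q_{j+1}-\|\mu_0\|_{L^2}^2\le(1+\gamma)\|Q_j\|_{L^2}^2+\frac{2\,\mathbb EN_A}{|A|}.$$
Hence $\|Q_M\|_{L^2}^2\le2M(1+\gamma)^M\,\mathbb EN_A/|A|$. On the other hand,
$$M\Pr(\nu\ge M)\le\sum_{j<M}\Pr(\nu>j)=\int_KQ_M\le|K|^{1/2}\|Q_M\|_{L^2}.$$
Combining these two estimates with (13) and (14), we obtain
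$$\limsup_{l\to\infty}\Pr(\nu\ge M)^2\le\frac{2|K|}{|A|}\left(\frac{\bar u}{2cT}+\frac{|Z_c|}{|A|}\right).$$
Let $T\to\infty$ and then $c\to0$. ∎

### 3.4 THEOREM

*Let $f,g$ be locally Lipschitz, let $m$ be oriented, and let $\Omega$ be bounded. In each call of Step 3, conditionally on the past, the probability that trial $l$ succeeds tends to $1$ as $l\to\infty$. The call terminates almost surely, and its conditional expected number of Newton steps is finite. Thus Algorithm 3.1 is almost surely well defined.*

**Proof.** Fix $T>0$ and $\eta>0$, and let $l$ be large. If trial $l$ fails and $\nu<M$, then $y^\nu\notin\Omega$, and in particular $\nu\ge1$. We have $u(y^\nu)>0$ because $y^\nu\in K_0$, and $u(y^\nu)<3$ almost surely by Lemma 3.3. So $\|\Psi(y^\nu)\|\ge\beta_0$. The failure probability $q_l$ therefore satisfies
$$q_l\le\Pr(\nu\ge M)+\Pr\big(\|\Psi(y^0)\|>\beta_0-\eta\big)+\Pr\Big(\max_{j\le\min\{\nu,M\}}\|\Psi(y^j)-\Psi(y^0)\|\ge\eta\Big).$$

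The third term tends to zero as $l\to\infty$, by Lemma 3.2 and Markov's inequality. The second does not depend on $l$, and tends to zero with $\eta$ because $\|\Psi\|<\beta_0$ on $A$. Take the upper limit in $l$, then let $T\to\infty$ using Lemma 3.3, and let $\eta\to0$. This gives $q_l\to0$.

The trials are independent, so all of them fail with probability $\prod_lq_l=0$. The expected number of steps is at most $\sum_l16^l\prod_{i<l}q_i$. This sum is finite because $q_i\le1/32$ for large $i$. Finally, there are only countably many calls of Step 3. ∎

## 4 Convergence Properties

It remains to bound $\Omega$ and to draw the conclusions.

### 4.1 ASSUMPTION

The mappings $f,g$ are locally Lipschitz, and the mapping $m\in\{f,g,f+g\}$ used in (4) is oriented.

For the NCP, the choice $m=g$ is always oriented.

### 4.2 ASSUMPTION

At least one of the following conditions holds.

(a) As $\|x\|\to\infty$,
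$$\omega(x):=\max_i\max\big\{\min\{f_i(x),g_i(x)\},\ \min\{-f_i(x),-g_i(x)\}\big\}\to+\infty.$$

(b) The mapping $m$ equals $f+g$ and is coercive, $(f,g)$ is a $P_0$ pair, and $S$ is nonempty and bounded.

(c) The mapping $m$ equals $f+g$ and is coercive, and $(f,g)$ is a $P_*$ pair at some $x^*\in S$.

Condition (a) places no restriction on $f$ and $g$ on bounded sets. Condition (c) allows $S$ to be unbounded.

### 4.3 LEMMA

*Under Assumptions 4.1 and 4.2, the set $\Omega$ is bounded for every $\beta>1$.*

**Proof.** By Lemma 2.4, for all $z$ with $u\ge0$ and all $i$,

$$c_p|\min\{s_i,t_i\}|\le\|\Phi(z)\|+u^{1/p}. \tag{15}$$

With $C_0=3(\beta+1)/c_p$, this gives

$$|\min\{s_i,t_i\}|\le C_0\tau\qquad(z\in\Omega). \tag{16}$$

*Case (a).* Suppose that $\omega(x)>0$. For some $i$, the numbers $f_i(x)$, $g_i(x)$ and $m_i(x)$ have the same sign and modulus at least $\omega(x)$. The same is then true of their convex combinations $s_i$ and $t_i$. By (16), $\omega(x)\le C_0$ on $\Omega$, so $\Omega$ is bounded.

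*Case (b).* By invariance of domain, a continuous, injective and coercive mapping of $R^n$ into itself is a homeomorphism onto $R^n$. This applies to $m$.

We claim that $\|\Phi(u_k,x^k)\|\to\infty$ whenever $\|x^k\|\to\infty$ and $u_k$ stays in a compact subset of $(0,\infty)$. It suffices to prove this along a subsequence of any such sequence. We may thus assume that each coordinate of $m(x^k)$ is bounded or tends to $\pm\infty$. Replace the unbounded coordinates by zero, and let $\tilde x^k$ be the preimage under $m$ of the resulting vector. The sequence $\tilde x^k$ is bounded.

Apply the $P_0$-property to $x^k$ and $\tilde x^k$. On a further subsequence there is a fixed $i$ with
$$\Delta f_i\Delta g_i\ge0,\qquad\Delta f_i+\Delta g_i=m_i(x^k)\to\pm\infty.$$
Both $\Delta f_i+\tau_k\Delta g_i$ and $\Delta g_i+\tau_k\Delta f_i$ have the sign of $m_i(x^k)$ and modulus at least $\tau_k|m_i(x^k)|$. Since $f(\tilde x^k)$ and $g(\tilde x^k)$ are bounded, $|\min\{s_i,t_i\}|\to\infty$ at $(u_k,x^k)$. The claim follows from (15).

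For $u>0$ and $x\ne y$, the $P_0$-property gives an index at which $s_i$ and $t_i$ both change strictly, and in the same direction. By Lemma 2.4(a), $\Phi(u,\cdot)$ is injective. By the claim it is coercive, hence a homeomorphism onto $R^n$.

Let $U$ be an open ball containing $S$, and put $2\eta=\min_{\partial U}\|R\|>0$. For all small $u>0$ we have $\beta u<\eta$, and $\|\Phi(u,\cdot)-R\|<\eta$ on the closure of $U$. The set $\{x:\|\Phi(u,x)\|<\eta\}$ is connected, contains $S$, and misses $\partial U$. It therefore lies in $U$. This bounds the part of $\Omega$ where $u$ is small, and the claim bounds the rest.

*Case (c).* Let $z\in\Omega$ and fix $i$. Write $f_i,g_i,m_i$ for the values at $x$, and $f_i^*,g_i^*$ for the values at $x^*$. Suppose that $f_i\ge g_i$; the other case is symmetric.

Then $t_i\le s_i$, so (16) gives $g_i=\tau(c-f_i)$ with $|c|\le C_0$. Together with $f_i\ge g_i$, this implies $f_i\ge-C_0\tau$. Since $g_i^*\ge0$ and $f_i^*g_i^*=0$,
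$$(f_i-f_i^*)(g_i-g_i^*)\le\tau\big[(f_i-f_i^*)(c-f_i)+C_0g_i^*\big]\le\tau\big(C_1-\tfrac12f_i^2\big).$$
Also $m_i=(1-\tau)f_i+\tau c$, so $m_i^2\le2f_i^2+2C_0^2$. Hence, for every $i$,
$$(f_i-f_i^*)(g_i-g_i^*)\le\tau\big(C_2-\tfrac14m_i^2\big),$$
where $C_1,C_2>0$ do not depend on $z$ or $i$. In particular, all these products are at most $\tau C_2$. By (3) they are all at least $-\Gamma\tau C_2$. Thus $m_i^2\le4(1+\Gamma)C_2$ for every $i$, and the coercivity of $m$ bounds $x$. ∎

### 4.4 THEOREM

*Suppose that Assumptions 4.1 and 4.2 hold, and let $x^0$ be arbitrary. With probability one, Algorithm 3.1 is well defined, and it either stops at a solution of (1) or generates an infinite sequence with the following properties:*

*(i) $\{x^k\}$ is bounded;*

*(ii) $\|R(x^{k+1})\|\le\sigma\|R(x^k)\|$ for all $k$;*

*(iii) every accumulation point of $\{x^k\}$ solves (1), and $\operatorname{dist}(x^k,S)\to0$.*

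*Conditionally on the past, each iteration uses a finite expected number of Newton steps.*

**Proof.** Lemma 4.3 and Theorem 3.4 show that the algorithm is almost surely well defined, and they give the last assertion. Property (ii) is enforced by the tests in Steps 2 and 3.

The point $x^0$ and all outputs of Step 3 lie in the bounded set $\{x(z):z\in\Omega\}$. By (9) and (ii), the accepted predictor steps have total length at most $\|R(x^0)\|^{1/2}/(1-\sqrt\sigma)$. This proves (i). Property (iii) follows from (i), (ii) and the continuity of $R$. ∎

The rate in (ii) counts outer iterations, not Newton steps. The next theorem gives conditions under which each iteration eventually consists of one Newton step.

We say that $W$ is *semismooth at $x^*$* if, uniformly over $(F,G)\in\partial_BW(x)$ as $x\to x^*$,

$$\|f(x)-f(x^*)-F(x-x^*)\|+\|g(x)-g(x^*)-G(x-x^*)\|=o(\|x-x^*\|). \tag{17}$$

We call $x^*\in S$ *regular* if all matrices $V$ that Step 2 can form at points near $x^*$ have uniformly bounded inverses.

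### 4.5 THEOREM

*Suppose that an infinite sequence generated by Algorithm 3.1 accumulates at a regular solution $x^*$ at which $W$ is semismooth. Then Step 3 is called only finitely often, and $x^k\to x^*$ Q-superlinearly. If the left side of (17) is $O(\|x-x^*\|^2)$, the Q-order is at least $\min\{p,2\}$.*

**Proof.** Write $\varphi=\phi_p(0,\cdot,\cdot)$, $a=(f_i(x),g_i(x))$ and $a^*=(f_i(x^*),g_i(x^*))$. Form $D,E,V$ at $x$ as in Step 2, and consider
$$\varphi(a)-\varphi(a^*)-(D_{ii},E_{ii})(a-a^*).$$
If $a^*=0$, this vanishes by Euler's identity for positively homogeneous functions. If $a^*\ne0$, it is $O(\|a-a^*\|^{\min\{p,2\}})$, because $\nabla\varphi$ is Hölder continuous near $a^*$ with exponent $\min\{p-1,1\}$. Together with (17), this gives

$$R(x)-V(x-x^*)=o(\|x-x^*\|). \tag{18}$$

By regularity, $\|x-x^*\|=O(\|R(x)\|)$, and $d=-V^{-1}R(x)$ satisfies
$$\|d\|=O(\|R(x)\|),\qquad\|x+d-x^*\|=o(\|x-x^*\|).$$
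Since $R$ is locally Lipschitz, $\|R(x+d)\|=o(\|R(x)\|)$. Hence there is a ball about $x^*$ in which (9) holds and the predictor at least halves the distance to $x^*$. The sequence enters this ball, stays there, and converges superlinearly. Under the stronger hypothesis, the right side of (18) is $O(\|x-x^*\|^{\min\{p,2\}})$, which gives the stated order. ∎

We now return to the setting of [1].

### 4.6 COROLLARY

*Let $f,g$ satisfy (2), and take $m=f+g$.*

*(a) If $f,g$ are Lipschitz continuous with constant $L$, then (1) has a unique solution $x^*$, and almost surely*
$$\|x^k-x^*\|\le\frac{L}{c_p\rho}\,\sigma^k\|R(x^0)\|\qquad\text{for all iterates }x^k.$$

*(b) If $f,g$ are locally Lipschitz and (1) has a solution $x^*$, then this solution is unique, and almost surely the algorithm stops at $x^*$ or converges to it.*

*In both cases, an infinite run converges Q-superlinearly if $W$ is semismooth at the single point $x^*$.*

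**Proof.** Two solutions satisfy $\Delta f_i\Delta g_i\le0$ for all $i$, so (2) gives uniqueness. Lemma 2.3 gives Assumption 4.1, and in case (b) it also gives Assumption 4.2(b). So (b) follows from Theorem 4.4.

In case (a), let $x\ne y$. By (2) and Lipschitz continuity, there is an index $i$ such that $\Delta f_i$ and $\Delta g_i$ have the same sign and modulus at least $\rho\|x-y\|/L$. Taking $y=0$ gives Assumption 4.2(a). Theorem 4.4 then applies, and in particular a solution $x^*$ exists. Taking $y=x^*$ and using Lemma 2.4(b) gives $\|R(x)\|\ge c_p\rho\|x-x^*\|/L$. This proves (a).

It remains to show that $x^*$ is regular. Differentiating (2) and passing to limits gives $\max_i(Fv)_i(Gv)_i\ge\rho\|v\|^2$ for all $(F,G)\in\partial_BW(x)$. By Lemma 2.4(b), $D_{ii},E_{ii}\ge0$ and $D_{ii}+E_{ii}\ge c_p$. Hence $\|Vv\|\ge c_p\rho\|v\|/L'$ near $x^*$, where $L'$ is a local Lipschitz constant of $f$ and $g$. Theorem 4.5 now applies. ∎

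### 4.7 COROLLARY

*Let $g(x)=x$ and let $f$ be locally Lipschitz. The conclusions of Theorem 4.4 hold in each of the following cases:*

*(a) $m=g$, and $\omega(x)\to+\infty$ as $\|x\|\to\infty$;*

*(b) $m=f+g$, $f$ is a $P_0$-function, and $S$ is nonempty and bounded;*

*(c) $m=f+g$, $f$ is a $P_*$-function, and $S$ is nonempty.*

**Proof.** In (a), $m$ is the identity and hence oriented. In (b) and (c), Lemma 2.3 shows that $(f,g)$ is a $P_0$ pair and that $m$ is oriented and coercive. In each case the corresponding part of Assumption 4.2 holds. ∎

The following example shows that even Corollary 4.6(a) is out of reach of the usual arguments through stationary points or semismoothness.

### 4.8 EXAMPLE

Let $n=2$, $\alpha_1=1-2^{1/p-1}$, $\alpha_2=1+2^{1/p-1}$ and $q=(\alpha_1^{-2},-\alpha_2^{-2})$. Put $g(x)=x$ and $f(x)=x+\psi(x-q)$, where
$$\psi_1(v)=4\max\{0,\min\{v_1,v_2\}\},\qquad\psi_2(v)=4\min\{0,\max\{v_1,v_2\}\}.$$

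These Lipschitz mappings satisfy (2) with $\rho=1/128$. To see this, let $v=x-y$ and $\Delta\psi=\psi(x-q)-\psi(y-q)$. Both components of $\psi$ are nondecreasing in each variable, so the claim is clear if $v_1v_2\ge0$. Otherwise, exchanging $x$ and $y$ if necessary, assume $v_1>0>v_2$. Then $\Delta\psi_1\ge-4|v_2|$ and $\Delta\psi_2\le4v_1$. There are two cases.

- If one $|v_i|$ is at least eight times the other, then $v_i\Delta f_i\ge v_i^2/2\ge\|v\|^2/4$.
- Otherwise $v_i^2\ge\|v\|^2/128$ for both $i$. If $\Delta\psi_1<0$, then $y-q>0$, and so $\Delta\psi_2\le0$. Thus $v_i\Delta\psi_i\ge0$ for some $i$, and $v_i\Delta f_i\ge v_i^2$ for that index.

The point $q$ is not a solution, since $q_2<0$. On the sectors where $v=x-q$ satisfies $v_1>v_2>0$ and $0>v_1>v_2$, the Jacobian of $f$ is, respectively,
$$\begin{pmatrix}1&4\\0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&0\\4&1\end{pmatrix}.$$
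At $q$ we have $R_i(q)=2\alpha_iq_i$ and $D=E=\operatorname{diag}(\alpha_1,\alpha_2)$. As $x\to q$ within either sector, the gradient of $\frac12\|R\|^2$ therefore tends to $(I+f')^{\mathrm T}(2,-2)^{\mathrm T}$. The two limits are $(4,4)$ and $(-4,-4)$. So $q$ is a Clarke stationary point of the merit function.

For a variant, take a measurable set $Y\subset R$ such that both $Y$ and its complement meet every open interval in positive measure. Add $\int_0^{x_1}1_Y$ to $f_1$. This preserves Lipschitz continuity and (2). On a dense open set, $\partial_BW(x)$ now contains two elements that differ only in the entry $F_{11}$, and by $1$. Hence (17) fails at every point, while Corollary 4.6(a) still applies.

## 5 Conclusions

The differentiability hypothesis in the convergence theorem of Su and Lu can be removed if the line search corrector is replaced by a regularized and randomized one, with step lengths proportional to the Jacobian determinant. For locally Lipschitz data satisfying Assumptions 4.1 and 4.2, the iterates are almost surely bounded and accumulate only at solutions. The proof uses the Piola identity and a density estimate in place of descent of a merit function. Semismoothness enters only in the superlinear rate, and only at a regular limit point.

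Each corrector call has finite conditional expected cost. Our estimates of this cost depend on ratios of volumes and on how well the Jacobian is approximated in $L^1$ by its mollifications. We make no claim of polynomial complexity or of practical efficiency.
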